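# A Square-Root Converse for Noisy Interactive Quantum Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the rate at which interactive quantum protocols can be simulated over a slightly noisy channel. Fix the dimension $d$ of the messages, and take any $d$-dimensional Pauli channel with small error probability $\epsilon$, such as the qubit depolarizing channel. We prove that simulating all alternating protocols of length $N$ with vanishing error requires $(1+\Omega(\sqrt\epsilon))N$ channel uses. The simulator may use any fixed order of speaking, full knowledge of the protocol, and shared entanglement whose size is an arbitrary function of $N$. The protocols that witness the bound act on large quantum inputs.

For every fixed $d$, this is the converse conjectured by Leung, Nayak, Shayeghi, Touchette, Yao and Yu (STOC '18), and it matches their rate $1-O(\sqrt\epsilon)$. It shows that at low noise the interactive capacity of these channels is strictly below their one-way quantum capacity. In the same setting we bound the rate over the entanglement-assisted binary symmetric channel by $1/2-\Omega(\sqrt\epsilon)$.

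## 1. Introduction

Schulman [Sch96] showed that a classical conversation can be protected from noise at a constant factor in length. Brassard, Nayak, Tapp, Touchette and Unger [BNTTU19] proved the quantum analogue by teleporting every message and actively rewinding mistakes. They then asked for the best possible rate. In particular, they asked for the interactive capacity of the depolarizing channel, and whether a square-root loss is unavoidable over the binary symmetric channel with shared entanglement.

Their question was prompted by Kol and Raz [KR13], who found classical protocols that cannot be simulated with a fixed order of speaking at rate above $1-\Omega(\sqrt{\epsilon\log(1/\epsilon)})$. One-way transmission loses only $O(\epsilon\log(1/\epsilon))$. This converse, like the later one of [EKPS23], uses protocols that do not alternate. For alternating protocols, Haeupler [Hae14] achieved rate $1-O(\sqrt\epsilon)$ and conjectured that it is optimal. His heuristic is simple. Checking for errors every $k$ steps costs $1/k$ per step, talking past an unnoticed error costs $\epsilon k$ per step, and the sum is at least $\sqrt\epsilon$.

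Leung, Nayak, Shayeghi, Touchette, Yao and Yu [LNSTYY18] achieved rate $1-O(\sqrt\epsilon)$ for alternating quantum protocols over adversarial qudit channels, and conjectured that this too is optimal. We know of no earlier converse for quantum simulators beyond those that hold for data transmission. Classical proofs condition on the transcript, which a quantum simulation does not have. Such a simulation can even be in a superposition of different stages of the protocol, and can check for errors with small amplitude.

## 2. Overview of Results

We show that these possibilities do not remove the square root. The following is stated formally in Theorem 13 and Corollary 14.

**Theorem 1.** *Fix $d\ge2$. Consider simulators for all alternating qudit protocols on arbitrary quantum inputs. Assume that they have vanishing error, a fixed order of speaking, and entanglement bounded by some function of the protocol length. Over a qudit Pauli channel with sufficiently small error probability $\epsilon$, their rate is at most $1-c\sqrt\epsilon$, where $c>0$ depends only on $d$.*

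The same bound follows for adversarial noise. It was shown in [BNTTU19] that the interactive capacity can exceed the one-way quantum capacity. Theorem 1 shows that it can also be smaller. The proof has two components.

### 2.1. First Component: Free Measurements and a Progress Observable

Our hard protocol is a form of pointer jumping (compare [KNTZ07]). Each party measures its input in a way selected by the other party's earlier outcomes. Measurements along one branch of the protocol tree commute, while those on different branches are freely independent.

In the limit of large dimension, the branch a party has explored is recorded at the start of a group word. The length of the common prefix of the two records is an observable $J$. It plays the role of the counter of correctly applied unitaries in [BNTTU19], but it is defined for every simulator. It obeys a speed limit that is tight up to an additive constant.

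Projecting on initial segments of words is a classical device [Pow75], and the record resembles a compressed oracle [Zha19]. The speed limit is a guessing bound in the spirit of [NS06].

### 2.2. Second Component: The Cost of a Single Error

Suppose that over a window of $O(k)$ steps without noise, $J$ advances at the speed limit up to an additive constant. We prove that a single error then typically wastes $\Omega(k)$ steps.

A step-by-step hybrid argument would lose a square root here, because weak checks can add in amplitude, as in interaction-free measurement [KWHZK95]. Instead, we cut the state into packets of nearly definite progress. An operator martingale shows that within a packet the error goes unnoticed. An entropy count shows that it sends the parties down different branches. The point where the branches split then identifies the packet, so distant packets cannot interfere to reveal the error.

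### 2.3. Organization

Section 3 fixes the models. Section 4 develops the first component and Section 5 the second. Section 6 proves the converse for classical channels with shared entanglement, and Section 7 transfers it to other models.

## 3. Preliminaries

### 3.1. Communication Models

A *noiseless protocol* of even length $N$ is as in [BNTTU19], with a communication register of dimension $d$. Alice and Bob pass this register back and forth $N$ times. The holder applies a unitary to it and to a private register of arbitrary finite dimension. The input is arbitrary and may be entangled with a reference.

A *simulation* uses a noisy channel $n$ times, in an order of speaking fixed in advance. It has error $\delta$ if it is within $\delta$ of the protocol in diamond norm. It may depend on the protocol in any way, and may use any shared state whose dimension is bounded by a function of $N$. The *interactive capacity* $C_{\mathrm I}$ is the supremum of $\limsup N/n$ over families that simulate all protocols of length $N$ with $n=n(N)$ uses and error tending to $0$.

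An *additive channel* on a finite abelian group $G$ adds to each classical symbol an independent sample from a distribution $\mu$. Its error probability is $\epsilon=1-\mu(0)$. We put
$$q=|G|\ge2,\qquad Q=d^2,\qquad \Sigma=\mathbb Z_Q,\qquad \kappa=\frac{\log q}{2\log Q}.$$
Logarithms are binary. Constants, including those in $O(\cdot)$, depend only on $d$ and $q$.

### 3.2. Entropy

Suppose that one half of a pure state of finite Schmidt rank is measured, with one Kraus operator for each outcome $X$. Let $B$ be the other half. Let $\mathcal E$ and $\mathcal E'$ be the entanglement entropy before the measurement and its average afterwards. The state of $B$ is unchanged on average, so
$$0\le H(X|B)=H(X)+\mathcal E'-\mathcal E.\tag{1}$$

One can guess $X$ from $B$ with probability at least $2^{-H(X|B)}\ge1-H(X|B)$ [KRS09]. Conversely, if $X\in\Sigma$ can be guessed with error at most $\eta$, then Fano's inequality gives $H(X|B)=O(\sqrt\eta)$.

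## 4. The Hard Protocols and Their Progress

### 4.1. Description of the Protocols

Let $\Gamma$ be the group with a generator $z_\nu$ of order $Q$ for each $\nu\in\Sigma^*$. The only further relations are that $z_\nu$ and $z_{\nu'}$ commute when $\nu$ is a prefix of $\nu'$. Let $\Gamma_\nu$ be generated by the $z_{\nu'}$ with $\nu'$ extending $\nu$. Then $\Gamma_\nu\cong\Gamma$ and
$$\Gamma=\langle z_\emptyset\rangle\times\mathop{\ast}_{a\in\Sigma}\Gamma_a .$$

Let $\lambda$ be the left regular representation on $\ell^2(\Gamma)$. Let $p_{\nu,a}$ be the spectral projector of $\lambda(z_\nu)$ for the eigenvalue $e^{2\pi\mathrm ia/Q}$. A *path* of length $|v|=\ell$ is a string $v=(a_1,b_1,\dots,a_\ell,b_\ell)$ over $\Sigma$, and $w|\ell$ is the prefix of length $\ell$ of a path $w$. Define the projectors
$$P_v=\prod_{i\le\ell}p_{b_1\cdots b_{i-1},\,a_i},\qquad P'_v=\prod_{i\le\ell}p_{a_1\cdots a_{i-1},\,b_i}.$$
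By induction on $\ell$, we have $\sum_{|v|=\ell}P_v\otimes P'_v=I$.

Free products of residually finite groups are residually finite [Gru57]. So the subgroups of $\Gamma$ generated up to a finite depth are residually finite. They are retracts and they exhaust $\Gamma$. Hence there is a sequence of finite quotients of $\Gamma$ in which every $g\ne1$ is eventually nontrivial. Let $\lambda_i$ be their regular representations.

In the protocol $\Pi_i$, each party holds a copy of the space of $\lambda_i$, maximally entangled with its own reference register. The input also contains $N$ maximally entangled qudit pairs shared by the parties. There are $L=N/2$ rounds. In round $s$:

1. Alice measures $\lambda_i(z_{b_1\cdots b_{s-1}})^{\mathsf T}$ and sends the outcome $a_s$ by superdense coding.
2. Bob measures $\lambda_i(z_{a_1\cdots a_{s-1}})^{\mathsf T}$ and sends the outcome $b_s$ in the same way.

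All measurements are performed coherently, and Bob keeps the path. If the references are measured with $\{P_w\otimes P'_w\}_{|w|=L}$, represented through $\lambda_i$, the outcome equals Bob's path with certainty.

### 4.2. The Progress Observable

We define the *address* of $g\in\Gamma$ recursively. It is empty if $g\in\langle z_\emptyset\rangle$. Otherwise the first syllable of $g$ in the free product lies in some $\Gamma_a$. The address is then $a$ followed by the address of that syllable in $\Gamma_a\cong\Gamma$. Let $\Omega_\nu$ be the set of elements whose address begins with $\nu$. Put
$$E_v=P_v\,\mathbf 1_{\Omega_{b_1\cdots b_\ell}},\qquad F_v=P_v-E_v ,$$
and define $E'_v,F'_v$ by exchanging the $a$'s and $b$'s.

**Lemma 2.** *Let $|v|=\ell$ and let $w$ extend $v$. The following hold, as do their primed versions.*

*(a) The $E_v$ with $|v|=\ell$ are mutually orthogonal projectors, and $E_w\le E_v\le P_v$.*

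*(b) $F_vP_wF_v=Q^{|v|-|w|}F_v$.*

*(c) If $S=\sum_{|v|=\ell}E_v$ and $|v'|=\ell$, then $SP_{v'}S$ is a linear combination of the $E_v$.*

*Proof.* We prove two facts for $\nu=a\nu_1$, by induction on $|\nu|$.

(i) *If $\nu'$ is a proper prefix of $\nu$, then $z_{\nu'}\Omega_\nu=\Omega_\nu$.* The generator $z_\emptyset$ changes no syllable. Any other such $z_{\nu'}$ multiplies the first syllable. By induction, this syllable keeps an address beginning with the nonempty string $\nu_1$, so it stays nontrivial.

(ii) *If $1\ne h\in\Gamma_\nu$ and $g\notin\Omega_\nu$, then $hg$ has the address of $h$, and so lies in $\Omega_\nu$.* If $g$ does not begin with a syllable in $\Gamma_a$, then the first syllable of $hg$ is $h$. If it begins with $g_1\in\Gamma_a$, then $\nu_1$ is nonempty and $g_1\notin\Omega_{\nu_1}$. By induction, $hg_1$ has the same nonempty address in $\Gamma_a$ as $h$, and it is the first syllable of $hg$.

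By (i), the two factors of $E_v$ commute, which gives (a).

Now let $\nu=b_1\cdots b_\ell$. By (ii), $F_v\lambda(h)F_v=0$ for $1\ne h\in\Gamma_\nu$. The projector $P_w$ is $P_v$ times a combination of $\lambda(h)$, $h\in\Gamma_\nu$, in which the identity has coefficient $Q^{|v|-|w|}$. This gives (b).

For (c), $P_{v'}$ is a combination of operators $\lambda(g)$, where $g$ is a product of generators of depth less than $\ell$ on one branch. Write $g=g_1g_0$, where $g_0$ collects the generators at prefixes of $\nu$. Then $\lambda(g_0)$ is a scalar on the range of $E_v$. If $g_1\ne1$, it lies in some $\Gamma_{\nu'}$ with $\nu'$ incomparable with $\nu$. Its address is shorter than $\ell$, so $S\lambda(g_1)E_v=0$ by (ii). ∎

From now on, each party's space is $\ell^2(\Gamma)$ tensored with a finite-dimensional space. An operator on it is *admissible* if it commutes with $\lambda$. Define the projectors
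$$\mathsf A_\ell=\sum_{|v|=\ell}E_v\otimes P'_v,\qquad \mathsf B_\ell=\sum_{|v|=\ell}P_v\otimes E'_v,\qquad \mathsf J_\ell=\mathsf A_\ell\mathsf B_\ell=\sum_{|v|=\ell}E_v\otimes E'_v ,$$
all equal to $I$ for $\ell\le0$. Each family decreases with $\ell$. The *progress observable* is $J=\sum_{\ell\ge1}\mathsf J_\ell$.

Alice's admissible operators commute with $\mathsf B_\ell$, and Bob's commute with $\mathsf A_\ell$. For $\ell,r\ge0$ we have $(I-\mathsf J_\ell)\mathsf B_{\ell+r}=\sum_{|w|=\ell+r}F_{w|\ell}P_w\otimes E'_w$. So Lemma 2(b) and symmetry give
$$\|(I-\mathsf J_\ell)\mathsf B_{\ell+r}\|\le Q^{-r/2},\qquad \|(I-\mathsf J_\ell)\mathsf A_{\ell+r}\|\le Q^{-r/2}.\tag{2}$$

### 4.3. Analysis: A Speed Limit

A *strategy* of length $T$ assigns $T_A$ steps to Alice and $T_B$ steps to Bob. At each step the speaker performs a measurement with one admissible Kraus operator for each symbol of $G$, and sends the outcome. The measurement depends on the speaker's *view*, the string of symbols sent and received so far. Let $A_x$ and $B_y$ be the products of Kraus operators along views $x$ and $y$.

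Fix the noise $e\in G^T$, with its sign reversed at Bob's steps. The resulting *run* is the isometry
$$V\chi=\bigoplus_{x\in G^T}(A_x\otimes B_{x+e})\chi .$$
Our projectors act on each summand, and $V$ commutes with every $P_v\otimes P'_v$. A segment of a run is a direct sum of runs, so the estimates below also apply to segments.

A *test of depth $\ell$* is an operator $Y=\sum_{|w|=\ell}X_w\otimes E'_w$ with $\sum_wX_w^\dagger X_w\le I$. The $X_w$ may depend on $x$ and need not be admissible. A test is a contraction, and it checks that Alice's side can guess Bob's record.

**Lemma 3.** *Let $Y$ be a test of depth $\ell$, and let $\ell'\le\ell$. Then*
$$\|Y(I-\mathsf B_{\ell'})V\mathsf B_{\ell'}\|^2\le q^{T_B}Q^{\ell'-\ell}.$$
*If $X_w=X_wP_{w|\ell'}$ for all $w$, then $\|YV(I-\mathsf B_{\ell'})\|^2$ obeys the same bound.*

*Proof.* We may assume $\ell'>0$. Write $v=w|\ell'$ and
$$\Delta=\sum_w(X_w\otimes E'_w)V\big(I\otimes(I-E'_v)\big).$$
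By admissibility, $E'_wB_y(I-E'_v)=E'_wB_yP'_wF'_v$, which has squared norm at most $Q^{\ell'-\ell}$. Since $\sum_xA_x^\dagger A_x=q^{T_B}I$,
$$\|\Delta\chi\|^2\le Q^{\ell'-\ell}\sum_{x,w}\|X_wA_x\chi\|^2\le q^{T_B}Q^{\ell'-\ell}\|\chi\|^2 .$$
Commuting $P_v\otimes P'_v$ through $V$ shows that $\Delta\mathsf B_{\ell'}=Y(I-\mathsf B_{\ell'})V\mathsf B_{\ell'}$. Under the extra hypothesis it shows that $\Delta=YV(I-\mathsf B_{\ell'})$. ∎

For a unit vector $\chi$ with $\langle J\rangle_\chi<\infty$, define the *loss* of the run as
$$\operatorname{loss}=\kappa T-\big(\langle J\rangle_{V\chi}-\langle J\rangle_\chi\big).$$
The loss is additive over consecutive segments.

**Lemma 4.** *There are constants $C,C_0\ge1$ such that every run of length $T$ satisfies:*

*(a) $\|(I-\mathsf J_\ell)V\mathsf J_{\ell+r}\|\le C^TQ^{-r/4}$ for all $\ell$ and all $r\ge0$;*

*(b) $\operatorname{loss}\ge\kappa|T_A-T_B|-C_0$;*

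*(c) $\sum_{\ell\in\mathbb Z}\|\mathsf J_{\ell+D}V\chi-V\mathsf J_\ell\chi\|^2\le\operatorname{loss}+C_0$, where $D=\lceil\kappa T\rceil$.*

*Proof.* Let $V^{[r]}=\sum_j\mathbf 1_{J=j+r}V\mathbf 1_{J=j}$. Its norm is the supremum of the norms of its terms.

A single step commutes with all $\mathsf A_\ell$ or with all $\mathsf B_\ell$. For such a step, (2) gives $\|V^{[r]}\|\le Q^{-(|r|-1)/2}$, so $\sum_rQ^{|r|/4}\|V^{[r]}\|\le C$. This weighted sum is submultiplicative under composition. That proves (a), and shows that $\langle J\rangle$ stays finite.

By symmetry assume $T_B\le T_A$. Let $D\ge2\kappa T_B$ be any integer, so that $q^{T_B}\le Q^D$. By Lemma 3 with $X_w=E_w$, and by (2),
$$\|\mathsf J_{\ell+D+2r}V(I-\mathsf J_\ell)\|\le\|\mathsf J_{\ell+D+2r}V(I-\mathsf B_{\ell+r})\|+\|\mathsf B_{\ell+r}(I-\mathsf J_\ell)\|\le2Q^{-r/2}.$$
Hence $\sum_\ell\mathsf J_{\ell+D}V(I-\mathsf J_\ell)=\sum_{r>D}(r-D)V^{[r]}$ has norm $O(1)$. Now sum over $\ell$ the identity
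$$\|\mathsf J_{\ell+D}V\chi-V\mathsf J_\ell\chi\|^2=\langle\mathsf J_\ell\rangle_\chi-\langle\mathsf J_{\ell+D}\rangle_{V\chi}+2\operatorname{Re}\langle V\chi,\mathsf J_{\ell+D}V(I-\mathsf J_\ell)\chi\rangle .$$
The right side sums to $D-\kappa T+\operatorname{loss}+O(1)$. Taking $D=\lceil2\kappa T_B\rceil$ gives (b), and taking $D=\lceil\kappa T\rceil$ gives (c). ∎

### 4.4. From Simulations to Strategies

**Lemma 5.** *Suppose that all protocols of length $N$ can be simulated with error $\delta$ and $n$ uses of an additive channel. Then there are a strategy of length $n$ and an initial unit vector, of finite Schmidt rank and with $J=0$, such that the final state satisfies*
$$\mathbb E_e\langle J\rangle\ge(1-\delta)N/2-O(\log N).$$

*Proof.* Consider the simulations of the $\Pi_i$. Apart from the representation spaces, the parties start with a shared state of bounded dimension, which we may take to be pure. Pass to a subsequence along which this state converges to some $\vartheta$ and the order of speaking is constant.

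Let $H_x\ge0$ be the effect, on Alice's initial space, of her having view $x$. Then $H_\emptyset=I$. When she speaks, $\sum_\sigma H_{x\sigma}=H_x$. When she listens, $H_{x\sigma}=H_x$. Bob has effects $H'_y$ of the same kind, refined at the end into $H'_{y,w}$ by measuring his output path.

Let $\tau_i$ be the normalized partial trace over the representation space. The probability that the references agree with Bob's path is
$$\mathbb E_e\sum_{x,w}\big\langle\tau_i(H_xP_w^{\mathsf T})\otimes\tau_i(H'_{x+e,w}P_w'^{\mathsf T})\big\rangle\ge1-\delta .\tag{3}$$

Along a further subsequence, every effect $H$ has a limit kernel
$$\hat H(g,h)=\lim_i\tau_i\big(\lambda_i(g)H\lambda_i(h)^\dagger\big),\qquad g,h\in\Gamma .$$
This matrix-valued kernel is positive semidefinite and invariant under left translation. The effect $I$ gives the identity kernel. Therefore each $\hat H$ defines an admissible operator between $0$ and $I$, and the linear relations among the effects are preserved. Also,
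$$\langle1|\hat H\lambda(h)|1\rangle=\lim_i\tau_i\big(H\lambda_i(h)^{\mathsf T}\big).$$

When Alice speaks, $\hat H_{x\sigma}\le\hat H_x$. So there is a unique contraction $K_\sigma$ that vanishes on $\ker\hat H_x$ and satisfies $K_\sigma\hat H_x^{1/2}=\hat H_{x\sigma}^{1/2}$. By uniqueness it is admissible. Adding the projector on that kernel to $K_0$ gives a measurement. Doing the same for Bob, we obtain a strategy and an admissible output POVM $\{O_w\}$ that depends on his view.

Start from $|1\rangle|1\rangle\vartheta$. By (3), the operator $O=\sum_{|w|=L}P_w\otimes P'_wO_w\le I$ has expectation at least $1-\delta$ in the final state, on average over $e$. Lemma 2(b) gives
$$(I-\mathsf A_{L-r})\,O\,(I-\mathsf A_{L-r})\le Q^{-r}I .$$
Together with (2), this yields $(\mathbb E_e\langle\mathsf J_{L-2r}\rangle)^{1/2}\ge\sqrt{1-\delta}-2Q^{-r/2}$. Take $r=\lceil\log N\rceil$. ∎

## 5. The Cost of a Single Error

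### 5.1. Result

**Theorem 6.** *There are constants $M,k_0,c_1>0$ with the following property. Let $k\ge k_0$, $K=Mk$ and $0\ne\gamma\in G$. Take a strategy of length $K$ and a unit vector $\psi$ of finite Schmidt rank with $\langle J\rangle_\psi<\infty$. Suppose that the noiseless run has loss at most $C_0+2$. Then for at least $K/16$ of Alice's steps $t$, the run whose only error is $\gamma$ at step $t$ has loss at least $c_1k$.*

The rest of this section proves the theorem.

### 5.2. Decomposition into Packets

Let $W$ be a large integer, and put $\Xi=Q^{3W}$ and $M=Q^{7W}$. We take $k_0$ large in terms of $W$. Until $W$ is fixed at the end of the proof, no constant depends on it.

By additivity and Lemma 4(b), every segment of the noiseless run has loss $O(1)$. In particular, each party speaks in half the steps of every segment, up to $O(1)$. So the set $\mathcal T$ of Alice's steps in $[K/2,K-k]$ has size at least $K/8$.

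Choose $t\in\mathcal T$ and $o\in\{0,\dots,W-1\}$ uniformly. Put $T=t+k$ and $D_s=\lceil\kappa s\rceil$. Let $V_s$ be the noiseless run of the first $s$ steps. Let $e\in G^T$ be the single error $\gamma$ at step $t$, and let $V_T^e$ be the corresponding run. For $j\in o+W\mathbb Z$, define the *packet*
$$\psi^j=(\mathsf J_j-\mathsf J_{j+W})\psi .$$

**Convention.** We work with families of vectors. Their squared norms $\|\cdot\|_*^2$ and inner products $\langle\cdot,\cdot\rangle_*$ are summed over whichever of the indices $j,u,v$ they carry. They are averaged over $o$, $t$ and a uniform string $m\in G^T$. Between families or numbers, $\approx$ means that the difference is bounded by a function of $W,d,q$ alone that tends to $0$ as $W\to\infty$. We often use the following fact: if $0\le X\le I$ and $\langle\chi,X\chi\rangle_*\approx\|\chi\|_*^2$, then $X\chi\approx\chi$.

Each integer is a packet boundary with probability $1/W$. So Lemma 4(c) gives
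$$V_s\psi^j\approx(\mathsf J_{j+D_s}-\mathsf J_{j+W+D_s})V_s\psi\qquad\text{for }s\in\{t-1,t,T,K\}.\tag{4}$$

The packets with $j\le-W$ are zero. To each of the others we attach four increasing levels,
$$\ell_0=j+2W,\qquad\ell_1=j+D_t+2W,\qquad\ell_2=j+D_T,\qquad\ell_3=j+D_K .$$
For $|u|=\ell_0$, let $\psi^u=(F_u\otimes F'_u)\psi^j$. By (2),
$$\sum_{|u|=\ell_0}\psi^u=(I-\mathsf A_{\ell_0})(I-\mathsf B_{\ell_0})\psi^j\approx\psi^j .$$
The vectors $\psi^u$ lie in the orthogonal blocks $P_u\otimes P'_u$. These blocks are preserved by all runs, and by $\mathsf A_\ell$ and $\mathsf B_\ell$ for $\ell\ge\ell_0$. We may therefore treat each $u$ separately.

### 5.3. The Error Goes Unnoticed

Fix $u$. For views of length $s$, in which Alice speaks $s_A$ times and Bob $s_B$ times, take the polar decompositions
$$\bar A_x=q^{s_A/2}A_xF_u=U_x\alpha_x^{1/2},\qquad\bar B_y=q^{s_B/2}B_yF'_u=U'_y\beta_y^{1/2}.$$
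We regard $\alpha_x$ and $\beta_y$ as operators on the ranges of $F_u$ and $F'_u$. Along a uniformly random view they are martingales that start at $I$. With this scaling, $V^e_T\psi^u$ is the family $(\bar A_m\otimes\bar B_{m+e})\psi^u$, and $V_T\psi^u$ is the family $(\bar A_m\otimes\bar B_m)\psi^u$.

The next lemma says that from step $t$ to step $T$, each party acts essentially by an isometry, whatever the other receives.

**Lemma 7.** *There is a family $\xi$, indexed by $u$ and depending on $m$ only through $m_{<t}$, such that $\|\xi\|_*\approx1$ and*
$$(\bar A_m\otimes\bar B_y)\psi^u\approx(U_m\otimes U'_y)\xi\qquad\text{for }y=m,\quad y=m+e,\quad y=m_{<t}.$$

*Proof.* We truncate the square root:
$$f(\alpha)=\frac1\pi\int_0^\Xi\frac{\alpha}{\alpha+\omega}\,\frac{d\omega}{\sqrt\omega}=\sqrt\alpha\,\big(1-\rho(\alpha)\big),\qquad\rho(\alpha)=\frac2\pi\arctan\sqrt{\alpha/\Xi}.$$
Then $0\le f\le\sqrt\Xi$ and $0\le\rho(\alpha)\le\min(1,\sqrt{\alpha/\Xi})$. Put
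$$\xi=\big(f(\alpha_{m_{<t}})\otimes f(\beta_{m_{<t}})\big)\psi^u .$$

*The truncated operators rarely move.* Fix $\omega>0$, and let $R_s=(I+\alpha_{x_{\le s}}/\omega)^{-1}$ along a uniform view $x\in G^K$. Since $R_s^{-1}\ge I$ is a martingale, for $s<s'$ we have
$$\mathbb E[R_{s'}-R_s\mid x_{\le s}]=\mathbb E[(R_{s'}-R_s)R_{s'}^{-1}(R_{s'}-R_s)\mid x_{\le s}]\ge\mathbb E[(R_{s'}-R_s)^2\mid x_{\le s}].$$
Because $0\le R_s\le I$, the quantities $\mathbb E\|(R_{s'}-R_s)\psi^u\|^2$ sum to at most $\|\psi^u\|^2$ over non-overlapping intervals $[s,s']$.

By Minkowski's inequality for the integral over $\omega$, the same sum with $f(\alpha)$ in place of $R$ is at most $\Xi\|\psi^u\|^2$. The intervals $[t-1,t+k]$ fall into $k+1$ non-overlapping classes. Hence
$$\big\|\big(f(\alpha_m)-f(\alpha_{m_{<t}})\big)\psi^u\big\|_*^2\le\Xi(k+1)/|\mathcal T|\le16\,\Xi/M ,$$
and likewise for $\beta$. The string $m+e$ is also a uniform extension of $m_{<t}$. Since $f\le\sqrt\Xi$ and $\Xi^2/M\to0$, all three choices of $y$ satisfy
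$$\big(f(\alpha_m)\otimes f(\beta_y)\big)\psi^u\approx\xi .\tag{5}$$

*Truncation loses little.* If $w$ extends $u$ and $|w|=\ell_2$, then
$$\|E_w\bar A_m\|^2\le q^{T_A}\|P_wF_u\|^2\le\Theta,\qquad\text{where }\Theta=Q^{2W+O(1)},$$
and likewise $\|E'_w\bar B_m\|^2\le\Theta$. So on the block $u$, both $\mathsf J_{\ell_2}(\bar A_m\otimes I)$ and $\mathsf J_{\ell_2}(I\otimes\bar B_m)$ have squared norm at most $\Theta$.

In $\mathsf J_{\ell_2}(\bar A_m\otimes\bar B_m)\psi^u$, replace $\bar A_m$ by $U_mf(\alpha_m)=\bar A_m(I-\rho(\alpha_m))$. The change has norm at most
$$\sqrt\Theta\,\|(\rho(\alpha_m)\otimes\bar B_m)\psi^u\|_*\le\sqrt{\Theta/\Xi}\,\|(\bar A_m\otimes\bar B_m)\psi^u\|_*\le\sqrt{\Theta/\Xi}\approx0 .$$
Replacing $\bar B_m$ next costs no more. The original family has norm $\approx1$ by (4). Truncation cannot increase the norm of $(\bar A_m\otimes\bar B_m)\psi^u$. So (5) gives $\|\xi\|_*\approx1$.

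Finally, for each choice of $y$, the family $(\alpha_m^{1/2}\otimes\beta_y^{1/2})\psi^u$ has norm at most $1$. For $y=m_{<t}$ this uses the martingale property. The left side of (5) is the image of this family under an operator between $0$ and $I$, and it has norm $\approx1$. So the family itself is $\approx\xi$. Now apply $U_m\otimes U'_y$. ∎

Consequently, Bob keeps sending information about his record at full rate after the error.

**Lemma 8.** *There are tests $Y_j$ of depth $\ell_2$ with $\|Y_jV_T^e\psi^j\|_*\approx1$.*

*Proof.* Take $Y_j=0$ for $j\le-W$. Otherwise, on the summand with Alice's view $m$, put
$$X_w=E_wU_{m+e}U_m^\dagger E_u ,$$
where $u=w|\ell_0$ and the partial isometries are those of block $u$. Then $\sum_wX_w^\dagger X_w\le\sum_uE_u\le I$. The term $X_w\otimes E'_w$ annihilates every block except $u$.

By (4) and Lemma 7,
$$\|\mathsf J_{\ell_2}(U_m\otimes U'_m)\xi\|_*\approx1 .\tag{6}$$
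On the block $u$ we have $\mathsf J_{\ell_2}\le E_u\otimes I$, so $U_m^\dagger E_uU_m\xi\approx\xi$. By Lemma 7 again, the norm in question is $\approx\|\mathsf J_{\ell_2}(U_{m+e}\otimes U'_{m+e})\xi\|_*$. This is (6) with $m$ replaced by $m+e$. ∎

### 5.4. The Error Derails the Conversation

For $|v|=\ell_1$, put
$$M_{m,v}=U_m^\dagger E_vU_m,\qquad M'_{m,v}=U_m'^\dagger E'_vU'_m .$$
These are *sub-POVMs* in $v$, that is, positive operators with sum at most $I$. By (6),
$$\langle\xi,(M_{m,v}\otimes M'_{m,v})\xi\rangle_*\approx1.\tag{7}$$
We first show that Alice's record $v$, together with Bob's side, determines the symbol $m_t$.

**Lemma 9.** *There are sub-POVMs $\{R_{v,\sigma}\}_{\sigma\in G}$ on Bob's side, depending on $m$ only through $m_{<t}$, such that*
$$\langle\xi,(M_{m,v}\otimes R_{v,m_t})\xi\rangle_*\approx1 .$$

*Proof.* *Step 1: prediction from a long path.* Normalize $\psi^u$, and let $\mathcal E_0$ be its entanglement entropy. Run all $K$ steps without noise, with transcript $x$. Let $\eta_u=1-\langle\mathsf J_{\ell_3}\rangle$ in the final state. By (4), the mean of $\eta_u$ with weights $\|\psi^u\|^2$ is $\approx0$.

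Let $w$ be the outcome of the measurement $\{P_w\otimes P'_w\}_{|w|=\ell_3}$, and put $r=\ell_3-\ell_0$. Write $\mathcal E(x)$ and $\mathcal E(x,w)$ for the average entanglement entropy at the end of the run, without and with this measurement. Summing (1) over the run gives
$$H(x)+\mathcal E(x)-\mathcal E_0\le K\log q .$$

Now measure $w$ after the run, one symbol at a time. Each of these $2r$ measurements is local. The other side can guess the outcome by reading the corresponding symbol of its own address. In round $i$ the guess is right with probability $\langle\mathsf B_i\rangle$ for $a_i$ and $\langle\mathsf A_i\rangle$ for $b_i$. Both are at least $1-\eta_u$. By (1) and Fano's inequality,
$$H(w|x)+\mathcal E(x,w)-\mathcal E(x)\le O(K\sqrt{\eta_u}).$$

We can equally measure $w$ before the run. By Lemma 2(b), $w$ is then uniform on $Q^{2r}$ values. Each resulting state is the image of the initial state under local isometries, so its entanglement entropy is $\mathcal E_0$. Summing (1) once more,
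$$\sum_{s\le K}H(x_s\mid w,x_{<s},\text{listener's side})=H(x,w)-H(w)+\mathcal E(x,w)-\mathcal E_0\le O\big(W+K\sqrt{\eta_u}\big).$$
Here we added the two previous inequalities and used $H(w)=2r\log Q\ge K\log q-O(W)$.

All terms on the left are nonnegative, so the term $s=t$ has mean $\approx0$. By the guessing bound of Section 3.2, there are operators $N_{w,\sigma}\ge0$ on Bob's side, depending on $u$ and $x_{<t}$, with $\sum_\sigma N_{w,\sigma}=P'_w$ and the following property. The measurement $N_\sigma=\sum_wP_w\otimes N_{w,\sigma}$, applied just after step $t$, returns $x_t$ with probability $\approx1$.

*Step 2: shortening the path.* By (4) and (2), the state after step $t$ lies approximately in the range of $\sum_{|v|=\ell_1}F_v\otimes F'_v$. Define
$$N'_\sigma=\sum_{|v|=\ell_1}P_v\otimes Q^{\ell_1-\ell_3}\sum_{w:\,w|\ell_1=v}F'_vN_{w,\sigma}F'_v ,$$
where $v$ ranges over the extensions of $u$. By Lemma 2(b), the $N'_\sigma$ form a sub-POVM, and $N'_\sigma$ and $N_\sigma$ have the same compression to that range. So $N'$ also returns the $t$-th symbol with probability $\approx1$.

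*Step 3: passing to Alice's record.* The operators $N'_\sigma$ commute with Alice's later Kraus operators. Hence $N'_{m_t}$ has expectation $\approx1$ in the family
$$(\bar A_m\otimes\bar B_{m_{<t}})\psi^u\approx(U_m\otimes U'_{m_{<t}})\xi .$$
By (7), this family lies approximately in the range of $S=\sum_{|v|=\ell_1}E_v$. By Lemma 2(c),
$$SN'_\sigma S=\sum_vE_v\otimes N''_{v,\sigma}$$
for some sub-POVMs $\{N''_{v,\sigma}\}_\sigma$. Take $R_{v,\sigma}=U'^\dagger_{m_{<t}}N''_{v,\sigma}U'_{m_{<t}}$. ∎

**Lemma 10.** $\mathsf J_{\ell_1}V_T^e\psi^j\approx0$.

*Proof.* By Lemma 7, the squared norm is $\approx\langle M_{m,v}\xi,M'_{m+e,v}\xi\rangle_*$.

Expanding the square and using (7) gives $M'_{m,v}\xi\approx M_{m,v}\xi$. The same holds with $m+e$ in place of $m$. So it suffices to bound $\langle M_{m,v}\xi,M_{m+e,v}\xi\rangle_*$.

Lemma 9 gives $(I-R_{v,m_t})M_{m,v}\xi\approx0$. Applied to $m+e$, it gives $R_{v,m_t}M_{m+e,v}\xi\approx0$, because $R_{v,m_t}\le I-R_{v,m_t+\gamma}$. Inserting $I=R_{v,m_t}+(I-R_{v,m_t})$ shows that the inner product is $\approx0$. ∎

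### 5.5. Recombining the Packets

So far we have treated each packet on its own. We must now exclude that their small error terms add up coherently.

Let $\phi=V_{t-1}\psi$, and let $V$ be the segment from step $t$ to step $T$, with the error. Put
$$i=i(j)=j+D_{t-1},\qquad\phi^j=(\mathsf J_i-\mathsf J_{i+W})\phi,\qquad Z_j=\mathsf J_{i-2W}-\mathsf J_{i+3W},\qquad\Lambda_j=Y_jZ_j .$$
Note that $\ell_1\le i+3W$ and $\ell_2=i+\kappa k+O(1)$. In Lemma 3, a segment of length $s$ has $q^{T_B}\le Q^{\kappa s+O(1)}$.

For $\ell\le\ell_2$, the operator $Y_j\mathsf J_\ell$ is the test with coefficients $X_wE_{w|\ell}$. So $\Lambda_j$ is a contraction and a difference of two tests. Both tests satisfy the extra hypothesis of Lemma 3 for $\ell'\le i-2W$.

**Lemma 11.** $\Lambda_j^\dagger\Lambda_jV\phi^j\approx V\phi^j$.

*Proof.* By (4), $V\phi^j\approx V_T^e\psi^j$. So Lemmas 8 and 10 give $\|Y_jV\phi^j\|_*\approx1$ and $\mathsf J_{i+3W}V\phi^j\approx0$.

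We have $\mathsf B_{i-W}\phi^j=\phi^j$, and by Lemma 3,
$$\|Y_j(I-\mathsf B_{i-W})V\mathsf B_{i-W}\|^2\le Q^{-W+O(1)} .$$
Hence $\|\mathsf B_{i-W}V\phi^j\|_*\approx1$, and then $\mathsf J_{i-2W}V\phi^j\approx V\phi^j$ by (2). Therefore $Z_jV\phi^j\approx V\phi^j$, and so $\|\Lambda_jV\phi^j\|_*\approx1$. ∎

**Lemma 12.** *There are constants $C_2,c_2>0$, independent of $W$, such that for all $r\ge C_2W$,*
$$\|\Lambda_jV(I-\mathsf J_{i-r})\|\le2^{-c_2r},\qquad\|\Lambda_jV\mathsf J_{i+r}\|\le2^{-c_2r}.$$

*Proof.* A packet far behind cannot catch up. Put $\ell'=i-\lceil r/2\rceil$. By (2) and Lemma 3, the first norm is at most
$$\|\mathsf B_{\ell'}(I-\mathsf J_{i-r})\|+\|\Lambda_jV(I-\mathsf B_{\ell'})\|=O(Q^{-r/4}).$$

A packet far ahead needs time to rewind, and then has too few steps left to pass the test. Choose $\theta>0$ with $C^\theta\le Q^{1/16}$ and $\kappa\theta\le1/2$, where $C$ is from Lemma 4(a). Put $s=\lfloor\theta r\rfloor$ and $h=\lfloor\kappa s/2\rfloor\le r/4$.

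If $s>k$, then Lemma 4(a) bounds the second norm by $C^sQ^{-(r-3W)/4}$.

Otherwise write $V=V''V'$, where $V'$ consists of the first $s$ steps, and put $\mathsf B=\mathsf B_{i+h}$. The second norm is at most
$$\|(I-\mathsf B)V'\mathsf J_{i+r}\|+\|\Lambda_j(I-\mathsf B)V''\mathsf B\|+\|Z_j\mathsf B\| .$$
By Lemma 4(a), Lemma 3 and (2) respectively, this is at most
$$Q^{-r/8}+O(Q^{-\kappa s/4})+Q^{-(h-3W)/2}.$$
All these bounds have the required form once $C_2$ is large enough. ∎

*Proof of Theorem 6.* By Lemma 11 and Markov's inequality, for at least half of the $t\in\mathcal T$ there is an offset $o$ with
$$\sum_j\|(I-\Lambda_j^\dagger\Lambda_j)V\phi^j\|^2\approx0 .\tag{8}$$
Fix such $t$ and $o$. Let $D=\lceil\kappa(k+1)\rceil$ and $\zeta_\ell=V\mathsf J_\ell\phi-\mathsf J_{\ell+D}V\phi$.

Fix an integer $0\le p\le D/2$. Since $D/2\ge3W$, we have $Z_j\mathsf J_{i-p+D}=0$. Thus
$$\sum_j\langle\Lambda_jV\phi^j,\Lambda_j\zeta_{i-p}\rangle=\sum_{j,j'}\langle\Lambda_jV\phi^j,\Lambda_jV\mathsf J_{i-p}\phi^{j'}\rangle .$$
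We split the right side according to the distance between $j$ and $j'$.

For $|j-j'|>(C_2+1)W$, Lemma 12 bounds the term by $2^{-c_2(|j-j'|-W)}\|\phi^j\|\|\phi^{j'}\|$. Since $\sum_j\|\phi^j\|^2=1$, these terms sum to $\approx0$.

Each $j$ has only $O(1)$ remaining partners $j'$. By (8) and the Cauchy–Schwarz inequality, deleting both operators $\Lambda_j$ from these terms changes their sum by $\approx0$. As $V$ is an isometry, what remains is $\sum_j\|\phi^j\|^2=1$.

Now fix $W$ so large that the total has modulus at least $1/2$. The Cauchy–Schwarz inequality gives
$$\sum_j\|Z_j\zeta_{i(j)-p}\|^2\ge1/4 .$$
Sum over $p$ and use $\sum_jZ_j=5I$ to get $\sum_\ell\|\zeta_\ell\|^2\ge D/40$.

By Lemma 4(c), the segment $V$ has loss at least $D/40-C_0$. The segments before and after it each have loss at least $-C_0$. So the whole window has loss at least $D/40-3C_0\ge c_1k$. ∎

## 6. The Converse in the Shared Entanglement Model

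**Theorem 13.** *Fix $d\ge2$ and a finite abelian group $G$ of order $q\ge2$. There are $c,\epsilon_0>0$ such that the following holds for every additive channel on $G$ with error probability $0<\epsilon\le\epsilon_0$. If all noiseless protocols of length $N$ can be simulated with $n$ uses and error $\delta$, in the sense of Section 3.1, then*
$$(1-\delta)N\le\frac{\log q}{2\log d}\,(1-c\sqrt\epsilon)\,n+O(\log N).$$

*Proof.* Choose $\gamma\ne0$ with $\mu(\gamma)\ge\epsilon/q$. Choose $C_3$ with $c_1C_3^2\ge32q(C_0+1)$. Put $k=\lceil C_3/\sqrt\epsilon\rceil$ and $K=Mk$. For $\epsilon_0$ small enough, $k\ge k_0$ and $\epsilon K\le1/2$.

Cut the strategy of Lemma 5 into windows of length $K$. For a given window, condition on the earlier noise and transcript. The state is then pure, with finite Schmidt rank and finite $\langle J\rangle$. The noise in the window is independent of this conditioning.

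The random variable $\operatorname{loss}+C_0$ is nonnegative by Lemma 4(b). We claim that its mean is at least $C_0+1$.

- Suppose the noiseless loss exceeds $C_0+2$. The window is free of errors with probability at least $1/2$, and the claim follows.
- Otherwise Theorem 6 applies. Each of its single-error patterns has probability at least $\epsilon/(2q)$. The mean is therefore at least $\frac K{16}\cdot\frac\epsilon{2q}\cdot c_1k\ge C_0+1$.

So every full window has expected loss at least $1$. The last, partial window has loss at least $-C_0$. Hence the final state satisfies
$$\mathbb E_e\langle J\rangle\le\kappa n-\lfloor n/K\rfloor+C_0 .$$
Since $K=O(1/\sqrt\epsilon)$, comparison with Lemma 5 proves the theorem. ∎

## 7. Results in Other Models

A qudit *Pauli channel* applies $X^aZ^b$ with probability $\mu(a,b)$. Its error probability is $1-\mu(0,0)$.

**Corollary 14.** *Fix $d\ge2$. There is $c>0$ such that for all sufficiently small $\epsilon>0$, with simulations as in Section 3.1:*

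*(a) Every qudit Pauli channel with error probability $\epsilon$ has $C_{\mathrm I}\le1-c\sqrt\epsilon$.*

*(b) For qubit protocols, the binary symmetric channel with crossover probability $\epsilon$ has $C_{\mathrm I}\le\frac12-c\sqrt\epsilon$.*

*(c) A simulation over qudit channels that has vanishing error against every adversary corrupting an $\epsilon$ fraction of the transmissions has asymptotic rate at most $1-c\sqrt\epsilon$.*

*Proof.* Teleporting a qudit, with the outcome sent through the additive channel $\mu$ on $\mathbb Z_d^2$, implements the Pauli channel exactly. So (a) is Theorem 13 with $q=d^2$. Part (b) is the case $q=d=2$.

For (c), Lemmas 4(b) and 5, applied without noise, show that $n\to\infty$. Independent Pauli errors of probability $\epsilon/2$ then stay within the adversary's budget with probability tending to $1$. So (a) applies. ∎

For comparison, [LNSTYY18] states the following for arbitrary $d$. Every alternating qudit protocol of length $N$ can be simulated without shared resources, using $N(1+O(\sqrt\epsilon))$ qudits of which an $\epsilon$ fraction is adversarially corrupted, with failure probability $2^{-\Omega(\epsilon N)}$. The journal version [LNSTYY21] gives the details for alphabets of polynomial size. For fixed $d$ we rely on the conference paper, and only in the next paragraph.

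By a Chernoff bound, that scheme also works over Pauli channels. Two uses of the binary symmetric channel and one EPR pair give a qubit Pauli channel with error probability at most $2\epsilon$. Combined with Corollary 14, this gives
$$C_{\mathrm I}(\text{Pauli})=1-\Theta(\sqrt\epsilon),\qquad C_{\mathrm I}(\text{binary symmetric})=\tfrac12-\Theta(\sqrt\epsilon).$$
The square-root loss asked about in [BNTTU19] is thus present, without the logarithm of the Kol–Raz bound.

Finally, hashing [BDSW96] transmits quantum data over a Pauli channel at $1-H(\mu)/\log d=1-O(\epsilon\log(1/\epsilon))$ qudits per use. By Corollary 14(a), for small $\epsilon$ this is strictly more than $C_{\mathrm I}$, even though $C_{\mathrm I}$ allows shared entanglement.

## 8. Conclusion: Discussion and Open Questions

We have shown that simulating general alternating quantum protocols over a Pauli channel, with a fixed order of speaking, costs an overhead $\Omega(\sqrt\epsilon)$. The proof makes the balance between checking for errors and talking past them rigorous for quantum simulators.

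Several questions remain.

- Our constant $c$ is very small and depends on $d$. We do not obtain the leading constant, nor a bound for alphabets that grow with $N$.
- The hard protocols use quantum inputs of unbounded dimension. The theorem therefore says nothing about protocols with classical inputs, including those in Haeupler's conjecture. It would be interesting to know the optimal quantum overhead for such protocols.
- Theorem 13 gives a loss only when the simulation error is small compared with $\sqrt\epsilon$. We leave open a strong converse, as well as simulators with an adaptive order of speaking.
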